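# Learning the Gate: Sharp Hard-versus-Soft Rates for Contextual Decision-Weight Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A solver that ranks decisions by a linear objective needs a weight vector for each context. Hu and Ahn (2026) compare two ways of learning these weights from binary logged outputs. They prove an $O(n^{-2/3})$ error bound for hard segmentation, and an $O(n^{-1})$ bound for soft segmentation when the gate is known.

We determine the minimax rate when a softmax gate must be learned. Suppose there are $K$ experts, $J$ decision factors, $d$ context features and $p$ baseline parameters, and that gate slopes are at most $\tau\in[1,\infty]$. With $t=\min(\tau,n)$, the risk is at most of order $(KJ+p+Kd\log(2Kdt))/n$. No identifiability or initialization condition is needed. For $K\ge3$, the expert and gate terms are both optimal once $t$ exceeds a fixed polynomial in $Kd$. For two experts and fixed $d$, the gate term has exact order $\log\log(16t)/n$.

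We also prove an $n^{-2/3}$ lower bound for hard segmentation that allows the partition to depend arbitrarily on the training data, subject to a minimum cell length. In the two-expert overlap family, the best hard risk has exact order $\tau^{-1/3}(J/n)^{2/3}$.

## 1 Introduction

A decision system often has a reliable optimizer and an uncertain objective. In *contextual decision-weight learning*, a decision $u$ in context $x$ is described by factors $z(x,u)\in\mathbb R^J$, and the system should maximize

$$w^\star(x)^\top z(x,u).$$

The weight map $w^\star$ must be inferred from the outputs of past decisions. A hard model divides the contexts into cells and fits one vector per cell. A soft model blends $K$ expert vectors through a gate, as in the mixtures of experts of Jacobs et al. (1991). Our question is: *how much does the soft model gain when both the gate and the partition are learned from the log?*

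Theorem 1 of Hu and Ahn (2026) gives a partial answer for their soft model, OTSS. For a uniform scalar context, it bounds the hard risk by $O((J/n)^{2/3})$ and the soft risk by $O((KJ+p)/n)$. The soft bound uses the true gate. Its extension to a learned gate requires local identification and nonsingular curvature, and it conditions on the estimator being near the truth. On the hard side, the lower bound is an approximation floor evaluated at one balanced number of cells. It does not rule out a finer partition chosen from the data.

We address both gaps. The cost of learning the gate turns out to be governed by how sharply the gate can switch. Coinciding or redundant experts leave the $n^{-1}$ rate intact. Sharp gates add a logarithm of the slope, or an iterated logarithm if there are only two experts. This factor does not multiply the expert term $KJ$.

The closest upper bounds concern mixture-of-experts regression. Nguyen et al. (2024) obtain squared error $O_P(\log n/n)$ on compact parameter sets, and He et al. (2026) give oracle bounds for learning a router. Ghosh et al. (2026) make the dimensions explicit under Gaussian noise and fixed design. In their upper bound $\log n$ multiplies both the expert and the gate dimension, and their lower bound covers the expert dimension. Gassiat and van Handel (2014) bound the local entropy of location mixtures through normalized differences, an idea we also use. The contrast between $\log\log n$ for two pieces and $\log n$ for three or more was established for step functions by Gao et al. (2020). For partitions, Tan et al. (2022) prove lower bounds for honest trees, and Xu et al. (2026) prove a pointwise lower bound for CART by showing that noise persists across leaf sizes. Our contributions are as follows.

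- We prove a global risk bound for a learned gate. It has no $\log n$ factor when slopes are bounded, and its constant is independent of $K,J,d,p,\tau$.
- We prove lower bounds that match its dependence on gate sharpness for $K\ge3$, and we find the different sharp rate for $K=2$.
- We prove a hard-segmentation lower bound at each fixed overlapping truth, without sample splitting and without prescribing the number of cells.

## 2 Problem Setup

### 2.1 Logged data

We observe $n$ independent copies of $(X,Z,Y)$. The context $X$ is uniform on $[0,1]^d$, and $Z\in\mathbb R^J$ is the factor vector of the logged decision. The output satisfies

$$\mathbb P(Y=1\mid X,Z)=\sigma\big(b^\star(X)+w^\star(X)^\top Z\big),\qquad \sigma(y)=\frac1{1+e^{-y}}.$$

We write $|\cdot|$ for the Euclidean norm, and also for volume or cardinality. For functions, $\|f\|^2=\mathbb E|f(X)|^2$, $\|f\|_n^2=n^{-1}\sum_i|f(X_i)|^2$ and $\|f\|_\infty=\sup_x|f(x)|$.

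**Working assumptions.** We assume $\|w^\star\|_\infty\le B$ and $b^\star\in\mathcal B$, where $\mathcal B$ consists of the functions with $\|b\|_\infty\le B$ in a given $p$-dimensional space. Put $\tilde Z=(1,Z)$. For every $x$ and every unit vector $v\in\mathbb R^{J+1}$, we assume

$$\mathbb E\big[(v^\top\tilde Z)^2\mid X=x\big]\ge\lambda>0,\qquad \mathbb E\big[e^{(v^\top\tilde Z)^2/\nu^2}\mid X=x\big]\le2. \tag{1}$$

Thus the logged factors vary in all directions at each context. The law of $Z$ given $X$ is fixed but need not be known. Constants $c,C>0$ depend only on $(\lambda,\nu,B)$, and $C_d$ may also depend on $d$.

### 2.2 Function class and risk

A gate $\phi$ consists of affine scores $s_k(x)=a_{k0}+a_k^\top x$ for $k\le K$. It defines

$$S_\phi=\sum_{k=1}^Ke^{s_k},\qquad \alpha_k(\cdot\,;\phi)=e^{s_k}/S_\phi .$$

For $\tau\in[1,\infty]$, let $\Phi(K,\tau)$ be the set of gates with $|a_k|_\infty\le\tau$ for all $k$. Intercepts are unrestricted. The soft class is

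$$\mathcal W(K,\tau)=\Big\{\sum_{k=1}^K\alpha_k(\cdot\,;\phi)\beta_k:\ \phi\in\Phi(K,\tau),\ |\beta_k|\le B\Big\}.$$

Duplicating an expert shows that this class increases with $K$, so $K$ may exceed the true number of experts. The minimax risk is

$$\mathcal R_n(K,\tau)=\inf_{\hat w}\ \sup_{b^\star\in\mathcal B,\ w^\star\in\mathcal W(K,\tau)}\mathbb E\|\hat w-w^\star\|^2 .$$

## 3 Hard and Soft Fitting

For $\theta=(b,w)$, the logistic loss is

$$\ell_\theta=\log\big(1+e^{\theta(X)^\top\tilde Z}\big)-Y\,\theta(X)^\top\tilde Z .$$

**Hard fits.** Let $d=1$. A *hard fit* selects a baseline $\hat b$ and a partition of $[0,1]$ into intervals of length at least $(J+\log n)/n$. On each cell, it then minimizes that cell's empirical loss over constant weights $|\beta|\le2B$. The baseline, the cut points and their number may depend on the entire sample, and even on the truth. Subject to the minimum length, this covers trees, optimal segmentation, cross-validated bins and one-hot routers with affine scores.

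**Soft fits.** The *joint fit* minimizes the average loss over $\mathcal B\times\mathcal W(K,\tau)$, up to an error of $1/n$. It is the constrained version of OTSS training. A *net fit* minimizes the same loss over a deterministic finite subset of that class, specified in Appendix A.5.

## 4 Theory

Proposition 1 treats learned partitions, and Proposition 2 describes the geometry of learned gates. Theorem 1 gives the resulting rates. All proofs are in Appendix A.

### 4.1 Learning the partition does not remove the cost of overlap

Let $d=1$. We say that $w^\star$ has *$(\kappa,L)$-overlap* on an interval $I$, with $\kappa>0$, if some unit vector $v$ satisfies

$$v^\top\big(w^\star(y)-w^\star(x)\big)\ge\kappa(y-x),\qquad |w^\star(y)-w^\star(x)|\le L(y-x)$$

for all $x<y$ in $I$. These are the projected-overlap and Lipschitz conditions of Hu and Ahn.

**Proposition 1 (Lower bound for every hard fit).** *If $w^\star$ has $(\kappa,L)$-overlap on $I$ and $n\kappa^2|I|^3\ge J$, then every hard fit satisfies*

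$$\mathbb E\|\hat w-w^\star\|^2+\mathbb E\|\hat b-b^\star\|_n^2\ \ge\ c\,\frac{\kappa^2}{L^2}\,|I|\Big(\frac{\kappa J}{n}\Big)^{2/3}.$$

The second term on the left vanishes when the hard fit is given the true baseline. The proof examines short blocks of contexts. A block that meets a long cell incurs bias. A block split into short cells retains its total noise, wherever the cuts are placed.

Fitting within cells is essential to this statement. For fixed $J$ and $\tau$, averaging a soft fit over a fine grid gives a step function that keeps the soft rate.

### 4.2 The soft class is locally small even where it is not identifiable

Fix a gate $\phi_0$. If two weight maps have gates $\phi$ and $\phi_0$, each coordinate of their difference lies in

$$U_\phi=\operatorname{span}\{\alpha_k(\cdot\,;\phi),\ \alpha_k(\cdot\,;\phi_0):k\le K\}.$$

**Proposition 2 (Relative approximation of gate spaces).** *Let $\tau<\infty$ and $\phi_0\in\Phi(K,\tau)$. There is a family $\mathcal V$ of subspaces of $L^2([0,1]^d)$, each of dimension at most $2K$, with*

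$$\log|\mathcal V|\le CKd\log(2Kd\tau),$$

*such that every $\phi\in\Phi(K,\tau)$ has a $V\in\mathcal V$ satisfying*

$$\operatorname{dist}(h,V)\le\|h\|/16\qquad\text{for all }h\in U_\phi .$$

*For $K=2$, there is also such a family with $\log|\mathcal V|\le C_d\log\log(16\tau)$.*

The error is relative to $\|h\|$, however much cancellation occurs in $h$. One family therefore serves all scales, which removes the factor $\log n$. It also serves all $J$ coordinates at once, which separates the gate term from the expert term.

### 4.3 Rate separation with a learned gate

**Theorem 1 (Sharp hard-versus-soft rates).**

**A. Hard fits.** *Let $d=1$ and*

$$w^\star(x)=\beta_2+\sigma\big(\tau(x-\tfrac12)\big)(\beta_1-\beta_2),\qquad |\beta_1|,|\beta_2|\le B\le|\beta_1-\beta_2| .$$

*If $2\le\tau\le cn/(J+\log^{3/2}n)$, then*

$$\inf_{\text{hard fits with }\hat b=b^\star}\mathbb E\|\hat w-w^\star\|^2\ \asymp\ \tau^{-1/3}\Big(\frac Jn\Big)^{2/3}.$$

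**B. Soft class with unknown gate.** *Let $d\ge1$, $\tau\in[1,\infty]$ and $t=\min(\tau,n)$.*

*(i) For every $K$, a net fit attains*

$$\mathcal R_n(K,\tau)\le C\,\frac{KJ+p+Kd\log(2Kdt)}{n}.$$

*For finite $\tau$, the joint fit satisfies the same risk bound with $\tau$ in place of $t$.*

*(ii) There is an absolute constant $C_0$ such that, if $K\ge3$ and $t\ge C_0(Kd)^8$, then*

$$\mathcal R_n(K,\tau)\ge c\min\Big\{1,\ \frac{KJ+Kd\log t}{n}\Big\}.$$

*(iii) For $K=2$,*

$$c\min\Big\{1,\ \frac{J+\log\log(16t)}n\Big\}\le\mathcal R_n(2,\tau)\le\frac{C(J+p)+C_d\log\log(16t)}{n},$$

*and a net fit attains the upper bound.*

*(iv) With constants depending also on $K,d,p$, and uniformly in $J,\tau,n$,*

$$\mathcal R_n(K,\tau)\asymp\begin{cases}\min\{1,\ (J+\log\log(16t))/n\},&K=2,\\[2pt] \min\{1,\ (J+\log(2t))/n\},&K\ge3.\end{cases}$$

*If $w^\star\notin\mathcal W(K,\tau)$, the estimators in (i) and (iii) satisfy the same bounds after adding $C\inf_{w\in\mathcal W(K,\tau)}\|w-w^\star\|^2$.*

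For fixed dimensions and slopes, the joint fit has the oracle rate $n^{-1}$ uniformly over the class. If $J\ge d\log(2Kd\tau)$, it recovers the whole oracle-gate bound $(KJ+p)/n$. Parts (ii) and (iii) show that this bound cannot hold in general for unknown gates with unrestricted slopes.

In the setting of Part A, with the baseline given to both methods, the ratio of the best hard risk to the risk of the net fit is at least

$$c\Big(\frac{n}{J\tau}\Big)^{1/3}\frac{J}{J+\log\log(16\tau)} .$$

Here $n/(J\tau)$ is the order of the number of observations per decision factor in the transition region.

## Appendix A. Proofs and scope

We first record a consequence of (1). For $|\vartheta|\le3B$ and $|v|=1$,

$$c\le\mathbb E\big[\sigma'(\vartheta^\top\tilde Z)(v^\top\tilde Z)^2\mid X=x\big]\le C. \tag{2}$$

The upper bound is immediate. For the lower bound, Cauchy–Schwarz and (1) give a constant $R$ such that the event $|\vartheta^\top\tilde Z|>R$ contributes at most $\lambda/2$ to $\mathbb E[(v^\top\tilde Z)^2\mid X=x]$. Off this event, $\sigma'(\vartheta^\top\tilde Z)\ge\sigma'(R)$.

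Write $\theta^\star=(b^\star,w^\star)$. Taylor's formula and (2) give, for $\|\theta\|_\infty\le3B$,

$$c\|\theta-\theta^\star\|^2\le\mathbb E(\ell_\theta-\ell_{\theta^\star})\le C\|\theta-\theta^\star\|^2. \tag{3}$$

The middle term is the Kullback–Leibler divergence for one observation. We also use the volume bound: a ball of radius $r$ in an $m$-dimensional normed space is covered by $(1+2r/\delta)^m$ balls of radius $\delta$.

### A.1 Hard lower bound proof

We prove Proposition 1. Put $\xi_i=Y_i-\sigma(\theta^\star(X_i)^\top\tilde Z_i)$. For an interval $A$, define

$$T(A)=\sum_{X_i\in A}\xi_iZ_i,\qquad \mathcal E(A)=\int_A|\hat w-w^\star|^2+\frac1n\sum_{X_i\in A}(\hat b-b^\star)^2(X_i).$$

If $A\subset I$ and $\hat w$ is constant on $A$, then, as in Hu and Ahn's overlap floor,

$$\mathcal E(A)\ge\frac1{2|A|}\iint_{A\times A}\big(v^\top(w^\star(x)-w^\star(y))\big)^2\,dx\,dy\ge\frac{\kappa^2|A|^3}{12}. \tag{4}$$

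**Step 1: The design.** Let $\Omega$ be the event that

$$\sum_{X_i\in A}\tilde Z_i\tilde Z_i^\top\preceq Cn|A|\,\mathrm{Id}\qquad\text{for all intervals with }|A|\ge(J+\log n)/n. \tag{5}$$

We claim that $\mathbb P(\Omega^c)$ is below any prescribed constant if $C$ is large. For a fixed interval $A$ and unit vector $e$, (1) gives

$$\mathbb E\exp\big(\mathbf 1_A(X)(e^\top\tilde Z)^2/\nu^2\big)\le1+|A|.$$

Hence $\sum_{X_i\in A}(e^\top\tilde Z_i)^2\le\nu^2(n|A|+u)$ with probability at least $1-\exp(-u)$. Take a union bound over the at most $n^2$ intervals with endpoints in $n^{-1}\mathbb Z$, and over a $1/4$-net of the sphere of size $9^{J+1}$. This requires $u=C(J+\log n)$. Each interval in (5) lies in a grid interval at most three times as long, which proves the claim.

**Step 2: A cell's error controls its noise.** We claim that on $\Omega$, every cell $A\subset I$ satisfies

$$|T(A)|^2\le C(L/\kappa)^2n^2|A|\,\mathcal E(A). \tag{6}$$

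By (5), the cell contains at most $Cn|A|$ observations, and for any real numbers $r_i$,

$$\Big|\sum_{X_i\in A}r_iZ_i\Big|^2\le Cn|A|\sum_{X_i\in A}r_i^2. \tag{7}$$

Let $\hat\beta$ be the cell's coefficient. If $|\hat\beta|=2B$, then $\mathcal E(A)\ge B^2|A|$, and (7) with $r_i=\xi_i$ proves (6).

Otherwise the score equation holds. It gives $T(A)=\sum_{X_i\in A}r_iZ_i$, where $r_i$ is the fitted probability minus the true one. Choose $x_0\in A$ with $|A|\,|\hat\beta-w^\star(x_0)|^2\le\mathcal E(A)$. Since $\sigma$ is Lipschitz and $w^\star$ is absolutely continuous on $A$,

$$r_i^2\le C\Big[(\hat b-b^\star)^2(X_i)+\big((\hat\beta-w^\star(x_0))^\top Z_i\big)^2+|A|\int_A\big((w^\star)'(y)^\top Z_i\big)^2dy\Big].$$

Summing and using (5) gives $\sum r_i^2\le Cn\,\mathcal E(A)+CnL^2|A|^3$. Now (4) and (7) prove (6).

**Step 3: A block's noise survives trimming.** Let $h=(J/(n\kappa^2))^{1/3}\le|I|$, and fix an interval $Q\subset I$ of length $h$. Overlap forces $\kappa h\le2B$, so $nh=J/(\kappa h)^2\ge c$. By (1) and (2),

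$$\mathbb E|T(Q)|^2\asymp nhJ,\qquad \mathbb E|T(Q)|^4\le C(nhJ)^2+CnhJ^2\le C(nhJ)^2 .$$

The Paley–Zygmund inequality gives constants $c_1,c_2>0$ with

$$\mathbb P\big(|T(Q)|\ge3c_1\sqrt{nhJ}\big)\ge3c_2 .$$

Given all $(X_i,Z_i)$, the $\xi_i$ are independent and centered. Apply Doob's inequality conditionally, and then average. With probability at least $1-C\delta$, every initial or final subinterval $A$ of $Q$ of length at most $\delta h$ satisfies $|T(A)|\le c_1\sqrt{nhJ}$.

Fix $\delta<1/2$ with $C\delta\le c_2$, and arrange $\mathbb P(\Omega^c)\le c_2$. Then, with probability at least $c_2$, the event $\Omega$ holds and

$$|T(Q')|\ge c_1\sqrt{nhJ} \tag{8}$$

for every $Q'$ obtained by removing at most $\delta h$ from each end of $Q$. This event does not involve the partition.

**Step 4: Every partition pays on the block.** Work on that event. If some cell meets $Q$ in length at least $\delta h$, then (4) gives $\mathcal E(Q)\ge\delta^3J/(12n)$.

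Otherwise, the cells contained in $Q$ form an interval $Q'$ as in (8). Cauchy–Schwarz and (6) give

$$c_1^2nhJ\le|T(Q')|^2\le h\sum_{\text{cells }A\subset Q}\frac{|T(A)|^2}{|A|}\le C(L/\kappa)^2n^2h\,\mathcal E(Q).$$

The two cases together show that $\mathbb E\,\mathcal E(Q)\ge c(\kappa/L)^2J/n$. Summing over $\lfloor|I|/h\rfloor\ge|I|/(2h)$ disjoint blocks proves the proposition. ∎

### A.2 Gate-space approximation proof

We prove the first bound of Proposition 2. We use three published results, all with absolute constants.

- **Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). A list of $N$ real polynomials of degree at most $s\ge1$ in $m$ variables has at most $(CsN)^m$ sign patterns in $\{-1,0,1\}^N$.
- **Dimension reduction** (Johnson and Lindenstrauss, 1984). Any $N$ points in Euclidean space admit a linear map into dimension at most $C\log(2N)$ that preserves their distances within a factor of two.
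- **Exponential sums** (Erdélyi, 2007, Theorem 2). If $g(y)=\sum_{j\le m}\gamma_je^{\lambda_jy}$ with real $\gamma_j,\lambda_j$, then $\|g'\|_{L^2[0,1]}\le C(m^2+\sum_j|\lambda_j|)\|g\|_{L^2[0,1]}$.

We also use two elementary facts. For $A\ge2$,

$$N\le(A\log(2N))^{Cm}\quad\Longrightarrow\quad\log N\le C'm\log(mA). \tag{9}$$

For positive vectors $u,u'$,

$$\Big|\frac u{|u|_1}-\frac{u'}{|u'|_1}\Big|_1\le\frac{2|u-u'|_1}{|u|_1}. \tag{10}$$

The first lemma is related to the covering and sketching bounds for polynomial images of Zhang and Kileel (2023). We need a form that does not depend on the ambient dimension.

**Lemma 1 (Packing a rational image).** *Let $P$ be a vector of polynomials and $Q$ a polynomial, all of degree at most $s\ge1$ in $m$ variables. Suppose $N$ points of the form $P(u)/Q(u)$, with $Q(u)>0$, have norm at most $R$ and are $\delta$-separated, where $\delta\le R$. Then $\log N\le Cm\log(2msR/\delta)$.*

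*Proof.* Apply dimension reduction to these points and the origin. This gives a linear map $\Psi$ into $\mathbb R^k$ with $k\le C\log(2N)$. The images have norm at most $2R$, and any two differ by at least $\delta/(2\sqrt k)$ in some coordinate. They therefore give distinct sign patterns to the polynomials

$$(\Psi P)_j-yQ,\qquad j\le k,\quad y\in\tfrac{\delta}{4\sqrt k}\mathbb Z\cap[-2R,2R].$$

Thus $N\le(Csk^{3/2}R/\delta)^m$, and (9) applies. ∎

Normalize all gates by $\max_ka_{k0}=0$, and write $e_a(x)=e^{a^\top x}$.

**Lemma 2 (Uniform gate net).** *For $\tau<\infty$ and $\eta\in(0,1)$, there are at most $\exp(CKd\log(2Kd\tau/\eta))$ gates in $\Phi(K,\tau)$ such that every $\phi\in\Phi(K,\tau)$ has one of them, $\bar\phi$, satisfying*

$$|S_{\bar\phi}/S_\phi-1|\le\eta,\qquad|\alpha(\cdot\,;\phi)-\alpha(\cdot\,;\bar\phi)|_1\le2\eta\qquad\text{on }[0,1]^d.$$

*Proof.* We have $S_\phi\ge e^{-d\tau}$. Round slopes within $[-\tau,\tau]$ to accuracy $\eta/(8d)$. Raise every intercept below $-2d\tau-\log(4K/\eta)$ to that value. Each affected term $e^{s_k}$ is at most $\eta S_\phi/(4K)$, both before and after the change. Round the other intercepts to accuracy $\eta/8$, keeping zero fixed. Their terms change by a relative amount of at most $\eta/2$. Hence $\sum_k|e^{s_k}-e^{\bar s_k}|\le\eta S_\phi$. Apply (10) and count the rounded values. ∎

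**Lemma 3 (A grid that preserves norms).** *Let $\tau<\infty$ and $\phi_1,\phi_2\in\Phi(K,\tau)$. Let $F=g/(S_{\phi_1}S_{\phi_2})$, where $g$ is a linear combination of at most $2K^2$ functions $e_a$ with $|a|_\infty\le2\tau$. Put $\Lambda=CK^4\tau$, $G=\lceil8d\Lambda\rceil$ and $\Gamma=\{0,1/G,\dots,1-1/G\}^d$. Then*

$$\tfrac12\|F\|^2\le\frac1{|\Gamma|}\sum_{x\in\Gamma}F(x)^2\le2\|F\|^2,\qquad\|F\|_\infty^2\le(1+2\Lambda)^d\|F\|^2 .$$

*Proof.* Fix all coordinates except $x_j$, and split $[0,1]$ into $\lceil\tau\rceil$ equal intervals. On each interval, Erdélyi's inequality, after rescaling, bounds the $L^2$ norm of $\partial_jg$ by $CK^4\tau$ times that of $g$. Also $|\partial_j\log(S_{\phi_1}S_{\phi_2})|\le2\tau$, so the denominator varies by a factor of at most $e^2$ on the interval. Therefore

$$\int_0^1(\partial_jF)^2dx_j\le\Lambda^2\int_0^1F^2dx_j,\qquad\text{and so}\qquad\int_0^1|\partial_j(F^2)|\,dx_j\le2\Lambda\int_0^1F^2dx_j .$$

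Along this line, the supremum of $F^2$ is at most $1+2\Lambda$ times its integral. Its Riemann sum has relative error at most $2\Lambda/G\le1/(4d)$. Apply these bounds one coordinate at a time. ∎

**Proof of the first bound in Proposition 2.** Take $\eta=1/100$, and group the gates $\phi$ by their representative $\bar\phi$ from Lemma 2. Within a group, define

$$\tilde U_\phi=\frac{S_\phi}{S_{\bar\phi}}U_\phi=\frac1{S_{\bar\phi}S_{\phi_0}}\operatorname{span}\{e_{a_k}S_{\phi_0},\ e_{a_k^0}S_\phi:k\le K\},$$

where $a_k^0$ are the slopes of $\phi_0$. The denominator is now the same throughout the group. Each numerator is a combination of the $K^2$ functions $e_{a_k+a_l^0}$. Thus Lemma 3 applies to every element of $\tilde U_\phi+\tilde U_{\phi'}$ when $\phi$ and $\phi'$ are in the same group.

On $\Gamma$, the values of the $2K$ displayed generators are polynomials of degree at most $dG+1$ in the $K(d+1)$ variables $e^{a_{k0}}$ and $e^{a_{kj}/G}$. Split each group into at most $4^K$ subgroups, according to a subset of generators that forms a basis on $\Gamma$. If $H$ is the matrix with these columns, the orthogonal projection onto $\tilde U_\phi|_\Gamma$ is

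$$\Pi_\phi=\frac{H\operatorname{adj}(H^\top H)H^\top}{\det(H^\top H)}.$$

The numerator and denominator have degree at most $4K(dG+1)$, and $\Pi_\phi$ has Frobenius norm at most $\sqrt{2K}$. By Lemma 1, the projections of a subgroup contain a Frobenius $\eta$-net of log-cardinality at most $CKd\log(2Kd\tau)$. Let $\mathcal V$ consist of the spaces $\tilde U_{\phi'}$ given by all these nets. It has the required size.

Take $h\in U_\phi$ and put $F=(S_\phi/S_{\bar\phi})h$, so that $\|h-F\|\le\eta\|F\|$. Let $\phi'$ be the net point for $\phi$, and let $F'\in\tilde U_{\phi'}$ have restriction $\Pi_{\phi'}(F|_\Gamma)$. On the grid, $F'$ approximates $F$ with relative error at most $\eta$. Lemma 3 gives $\|F-F'\|\le2\eta\|F\|$. Hence

$$\|h-F'\|\le\frac{3\eta}{1-\eta}\|h\|\le\frac{\|h\|}{16}.\qquad∎$$

### A.3 Two-expert refinement proof

For $K=2$, the elements of $U_\phi$ have the form

$$h=\gamma_0+\gamma_1\sigma(s)+\gamma_2\sigma(s_0), \tag{11}$$

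where $s$ and $s_0$ are affine and $s_0$ is fixed. We construct an envelope for all such functions of unit norm. Localization by envelopes follows Giné and Koltchinskii (2006). The symmetric neighborhoods below play the role of Macbeath regions (Bárány and Larman, 1988).

**Step 1: An inequality on a line.** Suppose $h$ has the form (11) on $[-1,1]$, and $s_0$ does not change sign there. We claim that, whatever the slopes,

$$h(0)^2\le C\int_{-1}^1h^2. \tag{12}$$

An exponential sum $g$ with at most four terms satisfies

$$g(0)^2\le\frac4\delta\int_{-\delta}^\delta g^2, \tag{13}$$

an inequality of the type studied by Borwein and Erdélyi (2000). To see this, take an orthonormal basis $(f_j)$ in $L^2[0,\delta]$ for the span of its exponentials. Some $y\in[0,\delta]$ has $\sum_jf_j(y)^2\le4/\delta$. The translate $g(\cdot-y)$ is in the same span, and Cauchy–Schwarz at $y$ gives (13).

Now $h=g/((1+e^s)(1+e^{s_0}))$ for such a sum $g$. Suppose that $|s'|\le30$, or that $s$ has no zero in $(-1/20,1/20)$. On that interval the denominator is then within an absolute factor of a single exponential, so (13) proves (12).

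In the remaining case, $|s'|>30$ and $s(y_*)=0$ for some $|y_*|<1/20$. Since $s_0$ keeps its sign, $|(\sigma\circ s_0)'|$ is monotone. By reflection, assume it is nondecreasing. For $r\in[1/10,1/5]$, put

$$y_0=y_*-r,\qquad y_1=y_*+r,\qquad y_2=y_*+3r .$$

In absolute value, $\sigma(s)$ changes by at least $0.9$ on $[y_0,y_1]$ and by at most $0.05$ on $[y_1,y_2]$. The function $\sigma(s_0)$ changes no more on the first interval than on the second. Therefore

$$0.9|\gamma_1|\le|h(y_1)-h(y_0)|+|h(y_2)-h(y_1)|+0.05|\gamma_1| .$$

This gives $|\gamma_1|\le5\max_j|h(y_j)|$. The function $h-\gamma_1\sigma(s)$ is monotone and $y_0<0<y_1$, so $|h(0)|\le C\max_j|h(y_j)|$. Squaring and averaging over $r$ proves (12).

**Step 2: An inequality on a convex set.** Applying (12) on subintervals gives $h(y)^2\le C\int_{-1}^1h^2$ for $|y|\le1/2$. A small fixed neighborhood of zero thus carries at most half of the integral. Consequently,

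$$h(0)^2\le C_d\int_{-1}^1h(y)^2|y|^{d-1}dy .$$

Return to dimension $d$. Let $P=-P$ be a convex body such that $x+P$ lies in the cube and $s_0$ keeps its sign on $x+P$. Apply the last inequality to each chord through $x$ and integrate in polar coordinates. This gives

$$h(x)^2\le C_d\|h\|^2/|P|. \tag{14}$$

**Step 3: The envelope.** Cut the cube into at most two polytopes on which $s_0$ keeps its sign. Each has at most $2d+1$ facets, so they can be triangulated into at most $C_d$ simplices.

Let $x$ be interior to such a simplex $\Sigma$, with vertices $v_0,\dots,v_d$ and barycentric coordinates $\mu_0,\dots,\mu_d$. Label them so that $\mu_0$ is largest. The body

$$P=\Big\{\sum_{i=1}^dy_i(v_i-v_0):|y_i|\le\mu_i/d\Big\}$$

satisfies $x+P\subset\Sigma$ and $|P|\ge|\Sigma|\prod_{i=0}^d\mu_i/C_d$. By (14) and Lemma 3, every unit-norm $h\in\bigcup_\phi U_\phi$ satisfies

$$h(x)^2\le E(x):=C_d\min\Big\{\frac1{|\Sigma|\prod_i\mu_i},\ \tau^d\Big\}.$$

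On simplex boundaries, set $E=C_d\tau^d$. Take $\epsilon=1/\log(e\tau)$, and use $|\Sigma|\le1$ and $\min(a,b)\le a^{1-\epsilon}b^\epsilon$. Dirichlet's integral, with $\Gamma(\cdot)$ the gamma function, gives

$$\int_\Sigma E\le C_d\,\tau^{d\epsilon}\frac{\Gamma(\epsilon)^{d+1}}{\Gamma((d+1)\epsilon)}\le C_d\log^d(e\tau).$$

**Step 4: Covering.** The functions (11) are sigmoid networks of fixed size, so their VC-subgraph dimension is at most $C_d$ (Karpinski and Macintyre, 1997). A class of VC-subgraph dimension $m$ with envelope $F$ has an $L^2$ net of radius $\delta\|F\|$ and size at most $C_m\delta^{-2m}$, for $0<\delta<1$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

Taking $F=\sqrt E$, the unit-norm functions in $\bigcup_\phi U_\phi$ have a $1/32$-net of size at most $(C_d\log(e\tau))^{C_d}$. Let $\mathcal V$ consist of all spans of at most three net points. Approximating an orthonormal basis of $U_\phi$ gives relative error at most $\sqrt3/32<1/16$. This completes the proof of Proposition 2. ∎

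### A.4 Oracle inequality and proof

Call a class *$D$-doubling* if, for all $r>0$, every subset of $L^2$ diameter at most $r$ is a union of at most $e^D$ sets of diameter at most $r/2$. The following is a version of the local-entropy argument of Le Cam (1973) and Birgé (1983).

**Lemma 4 (From doubling to risk).** *Let $\Theta$ be a $D$-doubling class of pairs with $\|\theta\|_\infty\le3B$, where $D\ge1$. Put $\epsilon=\sqrt{D/n}$. Suppose that one of the following holds.*

*(a) $\hat\theta$ minimizes the average loss over a maximal $\epsilon$-separated subset of $\Theta$.*

*(b) $\hat\theta$ minimizes it over $\Theta$ up to $1/n$, and for every $j\ge1$ the class $\Theta$ is covered by $e^{Dj}$ sets of sup-norm diameter at most $2^{-j}$.*

*Then*

$$\mathbb E\|\hat\theta-\theta^\star\|^2\le C\inf_{\theta\in\Theta}\|\theta-\theta^\star\|^2+CD/n .$$

*Proof.* Let $\mathbb D(\theta,\theta')$ be the expectation of $\ell_\theta-\ell_{\theta'}$ minus its sample mean. The loss is $1$-Lipschitz in the logit, so (1) gives, for integers $m\ge2$,

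$$\mathbb E|\ell_\theta-\ell_{\theta'}|^m\le m!\,C^m\|\theta-\theta'\|_\infty^{m-2}\|\theta-\theta'\|^2 .$$

By Bernstein's inequality, with probability at least $1-2e^{-u}$,

$$|\mathbb D(\theta,\theta')|\le C\big(\|\theta-\theta'\|\sqrt{u/n}+\|\theta-\theta'\|_\infty\,u/n\big). \tag{15}$$

Choose a candidate $\theta_0$ with $a:=\|\theta_0-\theta^\star\|\le\inf_\Theta\|\theta-\theta^\star\|+\epsilon$. Let $r\ge C_1(a+\epsilon)$ and $D_r=D\log_2(8r/\epsilon)$. We claim that, with probability at least $1-2e^{-u}$, all candidates within $2r$ of $\theta_0$ satisfy

$$|\mathbb D(\theta,\theta_0)|\le C\Big(r\sqrt{\frac{D_r+u}n}+\frac{D_r+u}n\Big). \tag{16}$$

In case (a), there are at most $e^{D_r}$ such candidates, and a union bound in (15) suffices.

In case (b), intersect the two kinds of cover. At level $j$, this divides the ball into at most $e^{2Dj}$ sets of $L^2$ diameter at most $4r2^{-j}$ and sup-norm diameter at most $2^{-j}$. Choose a representative of each set, with $\theta_0$ at level zero. There are at most $e^{4Dj}$ links between the representatives of a point at levels $j-1$ and $j$. Apply (15) to each link with $u+5Dj$ in place of $u$. The failure probabilities sum to at most $2e^{-u}$. The representatives of $\theta$ converge to it uniformly, and summing over $j$ proves (16).

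If $r<\|\hat\theta-\theta_0\|\le2r$, then (3) and the definition of $\hat\theta$ give, for large $C_1$,

$$\mathbb D(\hat\theta,\theta_0)\ge c(r-a)^2-Ca^2-1/n\ge cr^2/2 .$$

This contradicts (16) with $u=c'nr^2$, provided $c'$ is small and $C_1$ is large. The shell therefore has probability at most $2e^{-c'nr^2}$. Summing over dyadic shells gives $\mathbb E\|\hat\theta-\theta_0\|^2\le C(a^2+\epsilon^2)$. ∎

### A.5 Rate separation proof

**Part A: Lower bound.** Apply Proposition 1 with

$$I=[\tfrac12-\tfrac1\tau,\ \tfrac12+\tfrac1\tau],\qquad\kappa=\sigma'(1)\,\tau|\beta_1-\beta_2|,\qquad L=\tfrac14\tau|\beta_1-\beta_2| .$$

Its sample-size condition holds because $\tau\le cn/J$.

**Part A: Upper bound.** Let $M=\lceil(n/(J\tau))^{1/3}\rceil$ and $y_i=2\log(M/(M-i))$ for $0\le i<M$. Cut at the points $\frac12\pm y_i/\tau$ that lie in $[1/(\tau M),\,1-1/(\tau M)]$. Consecutive $y_i$ differ by at least $2/M$. There are thus at most $2M$ cells, each of length at least $1/(\tau M)$. The condition on $\tau$ makes this at least $(J+\log n)/n$.

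Use the variable $y=\tau|x-\frac12|$. A cell starting at $y_i$, with $i\le M-2$, has length at most $5/(M-i)$, and $\sigma'\le((M-i)/M)^2$ on it. Beyond $y_{M-1}$, we have $1-\sigma(y)\le e^{-y}$. The squared approximation error is therefore at most

$$\frac C\tau\Big(\sum_{i=0}^{M-2}\frac{M-i}{M^4}+\int_{2\log M}^\infty e^{-2y}dy\Big)\le\frac C{\tau M^2}.$$

By the volume bound, Lemma 4(b) applies to the step maps on this partition, with baseline $b^\star$ and $D=CMJ$. The resulting hard fit has risk at most $C/(\tau M^2)+CMJ/n\le C\tau^{-1/3}(J/n)^{2/3}$.

**Part B: Upper bounds for finite slopes.** Take a subset of $\mathcal W(K,\tau)$ of diameter at most $r$, and a member $w_0$ with gate $\phi_0$. By Proposition 2, for each member $w$, the difference $w-w_0$ is within $r/16$ of the radius-$r$ ball of $V^J$ for some $V\in\mathcal V$. That ball is covered by $33^{2KJ}$ balls of radius $r/16$. So the subset splits into at most $|\mathcal V|\,33^{2KJ}$ sets of diameter at most $r/4$.

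Covering the baseline by the volume bound shows that $\mathcal B\times\mathcal W(K,\tau)$ is $D$-doubling with

$$D=C(KJ+p)+CKd\log(2Kd\tau).$$

For $K=2$, we may instead take $D=C(J+p)+C_d\log\log(16\tau)$. Lemma 4(a) defines the net fits and proves their bounds when $\tau\le n$.

Lemma 2, together with volume bounds for the experts and the baseline, gives sup-norm covers at scale $2^{-j}$ of log-cardinality at most $Cj(KJ+p+Kd\log(2Kd\tau))$. Lemma 4(b) then proves the bound for the joint fit.

**Part B: Upper bounds for $\tau>n$.** Put $\delta=n^{-1/2}$. Suppose $N$ gates are $\delta$-separated in the distance $(\mathbb E|\alpha(X)-\alpha'(X)|_1^2)^{1/2}$. Since $|\alpha-\alpha'|_1\le2$, each pair satisfies

$$\mathbb P\big(|\alpha(X)-\alpha'(X)|_1>\delta/2\big)\ge\delta^2/8 .$$

By random sampling and a union bound, there is a set of $\lceil16\delta^{-2}\log(2N)\rceil$ contexts on which every pair differs somewhere by more than $\delta/2$.

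Let $\gamma=\delta/12$. At these contexts, record the signs of

$$s_k(x)-s_l(x)-j\gamma,\qquad k,l\le K,\quad|j|\le\lceil\gamma^{-1}\log(K/\gamma)\rceil .$$

Two gates with the same signs at $x$ share a maximizing index. After subtracting the maximal score, corresponding scores either differ by at most $\gamma$, or both have exponential at most $\gamma/K$. By (10), the gates then differ by at most $6\gamma=\delta/2$ at $x$.

The $N$ gates therefore have distinct sign patterns. The recorded expressions are affine in the $K(d+1)$ gate parameters, so the sign-pattern bound and (9) give $\log N\le CKd\log(2Kdn)$.

Restrict $\mathcal W(K,\tau)$ to a maximal $\delta$-separated set of gates. The restricted class approximates $\mathcal W(K,\tau)$ within $B\delta$, and it lies in a union of $N$ spaces of dimension at most $KJ$. Its product with $\mathcal B$ is $D$-doubling with $D=C(KJ+p)+\log N$. Lemma 4(a) proves (i).

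For (iii), use the net fit for $\mathcal W(2,n)$. If an affine score $s$ has largest absolute slope above $n$, rescale it so that this slope equals $n$. Integrating along that coordinate shows that both sigmoids are within $n^{-1/2}$ of $\mathbf 1\{s>0\}$ in $L^2$. The added squared error is at most $C/n$.

Lemma 4 does not assume realizability, so these arguments also prove the last sentence of the theorem.

**Part B: Reduction for the lower bounds.** Suppose $\mathcal W(K,\tau)$ contains $N\ge2$ maps with squared norms at most $v$ and pairwise squared distances at least $cv$. Set $b^\star=0$, and multiply all experts by $\delta$, where $\delta^2=c'\min\{1,\log N/(nv)\}$. By (3), the pairwise divergences of the samples are at most a small constant times $\log N$. Fano's inequality, or the two-point bound when $N$ is bounded (Tsybakov, 2009, Chapter 2), gives

$$\mathcal R_n(K,\tau)\ge c\min\{v,\ (\log N)/n\}. \tag{17}$$

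The radius-$B$ ball of $\mathbb R^J$ contains a $B/16$-separated set $\mathcal A$ with $|\mathcal A|\ge16^J$. Using constant maps in (17) gives, for all $K$ and $\tau$,

$$\mathcal R_n(K,\tau)\ge c\min\{1,J/n\}. \tag{18}$$

**Part B(ii): Realizing slabs.** Let $m=\lfloor(K-1)/2\rfloor\ge K/4$. Let $g_1\le\dots\le g_{2m}$ be affine functions of $(x_2,\dots,x_d)$ with slopes in $[-1,1]$. The scores

$$s_k(x)=\frac tK\sum_{j\le k}(x_1-g_j),\qquad0\le k\le2m,$$

define a gate with at most $K$ experts and slopes at most $t$. If $x_1$ lies above exactly $k$ of the boundaries $g_j$, then

$$1-\alpha_k(x)\le K\exp\Big(-\frac tK\min_j|x_1-g_j|\Big).$$

Square this bound and integrate in $x_1$. Every step map $w^\circ$ with these boundaries and values of norm at most $B$ then has an approximation $w\in\mathcal W(K,\tau)$ with

$$\|w-w^\circ\|^2\le4B^2K^4/t. \tag{19}$$

We combine this with the Gilbert–Varshamov construction. Over an alphabet of size $q\ge16$, a Hamming ball of radius $m/2$ contains at most $2^mq^{m/2}$ words of length $m$. Hence there are at least $q^{m/4}$ words with pairwise distances above $m/2$.

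*The expert term.* On the slabs $(j-1)/m<x_1<(j-\frac12)/m$, assign values from $\mathcal A$ according to such a code. Assign zero elsewhere. The pairwise squared distances are at least $B^2/1024$. For large $C_0$, the approximation (19) preserves their order. Since $\log N\ge cKJ$, (17) gives the lower bound $c\min\{1,KJ/n\}$.

*The gate term.* Put $\rho=t^{-1/2}$, and use the alphabet

$$\mathcal G=\Big(4\rho\mathbb Z\cap\big[0,\tfrac1{2md}\big]\Big)^d,\qquad|\mathcal G|\ge(8md\rho)^{-d}\ge t^{d/4}\ge16 .$$

To $j\le m$ and $\vartheta\in\mathcal G$, associate the slab

$$\Big\{x\in[0,1]^d:\ 0<x_1-\frac{j-1}m-\vartheta_1-\sum_{i\ge2}\vartheta_ix_i<\rho\Big\}.$$

It has volume $\rho$ and lies in the strip $(j-1)/m<x_1<j/m$.

Two distinct slabs in the same strip intersect in volume at most $\rho/2$. If only $\vartheta_1$ differs, they are disjoint. If some $\vartheta_i$ with $i\ge2$ differs, their lower boundaries are within $\rho$ of each other only on a set of $x_i$ of length at most $1/2$.

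Fix a unit vector $\mathbf e\in\mathbb R^J$. For each codeword, take the map equal to $B\mathbf e$ on its $m$ slabs and zero elsewhere. These maps have squared norm $B^2m\rho$ and pairwise squared distances at least $B^2m\rho/2$. The error in (19) is at most $4B^2\rho/\sqrt{C_0}$, so both orders are preserved.

The code may be taken with $\log N\asymp Kd\log t$. Moreover, $m\rho\ge m\sqrt t/n\ge cKd\log t/n$. Thus (17) gives the lower bound $cKd\log t/n$. Taking the larger of the expert and gate bounds proves (ii).

**Part B(iii): Lower bound.** By (18), it suffices to obtain the iterated-logarithm term for large $t$. We use geometrically spaced change points, as in Gao et al. (2020). For $1\le j\le N=\lfloor\log_{16}t\rfloor$, put $u_j=4^{-j}\ge t^{-1/2}$ and

$$w_j(x)=B\,t^{-1/4}u_j^{-1/2}\,\sigma\big(t(u_j-x_1)\big)\,\mathbf e\ \in\ \mathcal W(2,\tau).$$

Replacing the sigmoid by $\mathbf 1\{x_1<u_j\}$ changes $w_j$ by at most $Bt^{-1/2}$ in $L^2$. The resulting step maps have squared norm $B^2t^{-1/2}$, and distinct ones have normalized inner product $2^{-|j-k|}\le1/2$. So (17) applies with $v\asymp t^{-1/2}\ge c(\log N)/n$. It gives the lower bound $c\log\log(16t)/n$.

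**Part B(iv).** The zero estimator has risk at most $B^2$. Combine this with (i)–(iii). When $K\ge3$ and $t<C_0(Kd)^8$, the term $\log(2t)$ is bounded in terms of $K$ and $d$, so (18) supplies the lower bound. ∎

### A.6 Scope of the results

The dependence on $n$, $J$ and $\tau$ is sharp for all fixed $K,d,p$. When $K$ or $d$ grows, we prove matching expert and gate terms only for $K\ge3$ and $t\ge C_0(Kd)^8$. We do not claim that the nuisance term $p/n$ is necessary. The soft bounds concern global minimizers and give no running-time guarantee. The hard bound concerns scalar contexts, as does the theorem of Hu and Ahn, and it uses the minimum cell length of Section 3.

## References

- Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35.
- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.
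- Borwein, P. and Erdélyi, T. (2000). Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.* 316.
- Erdélyi, T. (2007). Markov–Nikolskii type inequalities for exponential sums on finite intervals. *Adv. Math.* 208.
- Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* 48.
- Gassiat, E. and van Handel, R. (2014). The local geometry of finite mixtures. *Trans. Amer. Math. Soc.* 366.
- Ghosh, S., Nguyen, H. and Rinaldo, A. (2026). Sparsity saves compute, not samples: Oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039.
- Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* 34.
- Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
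- He, S., Yang, B., Hu, J., Gao, Z. and Yang, Y. (2026). Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501.
- Hu, R. and Ahn, H.-S. (2026). OTSS: Output-targeted soft segmentation for contextual decision-weight learning. arXiv:2605.00193.
- Jacobs, R. A., Jordan, M. I., Nowlan, S. J. and Hinton, G. E. (1991). Adaptive mixtures of local experts. *Neural Computation* 3.
- Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26.
- Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54.
- Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.
- Nguyen, H., Ho, N. and Rinaldo, A. (2024). On least square estimation in softmax gating mixture of experts. *ICML*. arXiv:2402.02952.
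- Tan, Y. S., Agarwal, A. and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: Generalization lower bounds. *AISTATS*. arXiv:2110.09626.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
- Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.
- Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116.
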